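# How Many Rounds Does Horizon-Free Best Policy Identification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The BESPOKE algorithm identifies the optimal policy of a discounted Markov decision process (MDP) from a generative model. In its leading term, suboptimal actions cost no more than arms of a bandit. It samples in logarithmically many adaptive rounds. We determine, up to logarithmic factors, the minimax sample complexity with a smaller number $T$ of rounds.

The result covers MDPs with prescribed bounds on the minimum gap, the sum of inverse squared gaps at each state, and the one-step variance. With horizon $H$ and $A$ actions, it assumes a variance bound $v\in[1,H^2]$, gap parameters at most a small multiple of $\sqrt v/H$, and $\Omega(T\log A)$ states.

When the gaps are only required to be at least $\Delta$, each action costs $H^{2/T}v/\Delta^2$ samples if $v\le H$, and $H^{2+1/(2^T-1)}/\Delta^2$ if the variance is unrestricted. Consequently, BESPOKE's guarantee cannot in general be attained in $o(\log H/\log\log H)$ rounds. The lower bound holds even if every state runs its own sequential procedure within each round. The matching algorithm uses plain batches and takes the three bounds as input.

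## 1 Introduction

With a generative model, worst-case optimal learning needs no adaptivity. Write $H=1/(1-\gamma)$. Sampling every state-action pair $\tilde O(H^3/\Delta^2)$ times identifies the optimal policy whenever all action gaps are at least $\Delta$ [GMK13; AKY20; CY21].

Zanette, Kochenderfer and Brunskill [ZKB19] showed that adaptivity can do much better. Let $\Delta_{sa}$ and $\sigma_{sa}^2$ be the gap and one-step variance of a pair. By their equation (10), BESPOKE identifies the optimal policy $\pi^\star$ with

$$\tilde O\Bigg(\sum_s\min\Big\{\frac{H^3}{\Delta_{\min}^2},\frac{H^2\sigma^2_{s\pi^\star(s)}}{\Delta_{\min}^2}+\frac{H^2}{\Delta_{\min}}\Big\}+\sum_{s,\,a\ne\pi^\star(s)}\Big(\frac{\sigma_{sa}^2}{\Delta_{sa}^2}+\frac H{\Delta_{sa}}\Big)+S^2AH^2\Bigg)\tag{1}$$

samples. The middle sum is what a bandit algorithm would pay if it knew the optimal value function. To reach this bound, BESPOKE recomputes its allocation about $\log_2(H/\Delta_{\min})$ times. Each recomputation is a point where parallel simulators must stop and pool their data.

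Are these rounds necessary? Bandits suggest that they only serve to discover the sizes of the gaps. If all gaps are of a known order and the variances have a known bound, a single batch is optimal for a bandit up to a logarithm.

We show that MDPs behave differently. Even when gaps and variances are controlled, the horizon can only be removed gradually, and we find the exact rate. For small variances, the exponent of the excess horizon factor is $2/T$ after $T$ rounds. For unrestricted variances it is $1/(2^T-1)$. One recursion gives both laws, the cases between them, and the effect of unequal gaps.

The lower bound uses a chain of levels. The optimal action at each level carries a faint signal, which a self-loop amplifies until it determines the optimal action at the next level. Reading the signal is affordable only after the learner knows which action carries it. Each round therefore advances the learner by one level.

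The matching algorithm plans in the empirical MDP with a small bonus for randomizing among actions. It then sorts the actions and samples each according to its rank. The ranking can be wrong at many states, but near-optimal policies spend little time on badly ranked actions, which is enough for the next round to improve it.

## 2 Notation and Preliminaries

An MDP has $S$ states, $A\ge2$ actions, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)\ge2$. For a pair $e=(s,a)$, write $s_e=s$ for its state, $r_e$ for its mean reward and $p_e$ for its transition vector. A sample of $e$ consists of a reward $R_e$ and a next state. Set

$$\Delta_e=V^\star(s_e)-Q^\star(e),\qquad \sigma_e^2=\operatorname{Var}R_e+\gamma^2\operatorname{Var}_{p_e}V^\star .$$

All norms are maximum norms. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $S,A,H,1/\Delta$ and the inverse failure probability.

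**Definition 1 (Gap-Variance Class).** The class $\mathfrak M(\Delta,\bar\Delta,v)$ consists of the MDPs with a unique optimal policy $\pi^\star$ such that, at every state $s$,

$$\min_{a\ne\pi^\star(s)}\Delta_{sa}\ge\Delta,\qquad \sum_{a\ne\pi^\star(s)}\frac1{\Delta_{sa}^2}\le\frac A{\bar\Delta^2},\qquad \max_a\sigma_{sa}^2\le v .$$

Thus $\Delta$ bounds the smallest gap and $\bar\Delta$ bounds a typical gap. For $\bar\Delta=\Delta$ the second condition follows from the first, and for $v=H^2$ the third always holds. Throughout we assume

$$1\le v\le H^2,\qquad \Delta\le\bar\Delta\le\sqrt A\,\Delta,\qquad \bar\Delta\le\frac{\sqrt v}{2000H}.\tag{2}$$

The last condition says that the bandit cost $v/\bar\Delta^2$ of a typical action is at least a constant times $H^2$. For comparison, this cost must exceed $SH^2$ before it dominates the last term of (1).

**Definition 2 ($T$-Round Algorithm).** In each of $T$ rounds, the algorithm runs one procedure at every state. The procedure at $s$ samples actions at $s$ one at a time and stops almost surely. Its decisions may depend on a random seed, on all samples from earlier rounds, and on its own samples from the current round. After round $T$ the algorithm outputs a policy.

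The algorithm *solves a class with $N$ samples* if, on each MDP in the class, with probability at least $9/10$ it outputs $\pi^\star$ and uses at most $N$ samples.

Batch algorithms such as BESPOKE, which fix all sample counts at the start of a round, are a special case. The definition also allows a fully sequential bandit algorithm at each state. It restricts only how often information passes between states.

For a stationary, possibly randomized policy $\mu$ and a starting state $s$, let $w_e^{\mu,s}$ be the expected discounted number of visits to $e$. These weights sum to $H$. For every function $f$ on states, telescoping gives

$$\sum_e w_e^{\mu,s}\big(f(s_e)-\gamma p_e^\top f\big)=f(s).\tag{3}$$

Define $\ell^{\mu,s}=\sum_e w_e^{\mu,s}\Delta_e$, which equals $V^\star(s)-V^\mu(s)$ by (3). We omit the superscripts when they are clear. Finally, put

$$h=H^2/v,\qquad \phi(x)=\min\{x,\sqrt{hx}\},\qquad \bar\sigma_e=\max\{\sigma_e,1\}.$$

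The function $\phi$ is increasing and 1-Lipschitz. It enters through the following form of the total variance bound of [GMK13], proved in Appendix B.

**Lemma 1 (Accumulated Noise).** *For every MDP in the class, all $\mu,s$, and all numbers $y_e\in[0,1]$,*

$$\sum_e w_e\,y_e\,\bar\sigma_e\le\sqrt{2v}\;\phi\Big(\sum_e w_ey_e\Big).$$

## 3 Hard Instances Given a Number of Rounds

### 3.1 Error Schedule

The lower and upper bounds follow the same schedule.

**Definition 3 (Overhead).** For $K\ge1$, let

$$x_0=H,\qquad x_k=\phi(x_{k-1})/\sqrt K.\tag{4}$$

The overhead $K_T$ is the value of $K$ for which $x_T=\Delta/\bar\Delta$. With this value, set $\epsilon_k=\bar\Delta x_k$, so that $H\bar\Delta=\epsilon_0\ge\dots\ge\epsilon_T=\Delta$.

The value exists and is unique: $x_T$ is continuous and strictly decreasing in $K$, is at least 1 at $K=1$, and tends to 0.

Since $x_k$ is nonincreasing, (4) uses the square-root branch for some number $i$ of steps and the linear branch afterwards. Any other choice of branches can only increase the result. Hence $x_T=\min_{0\le i\le T}H^{2^{-i}}(h/K)^{1-2^{-i}}K^{-(T-i)/2}$, which gives

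$$K_T=\min_{0\le i\le T}\Big(\frac{\bar\Delta}{\Delta}\,H^{2^{-i}}h^{1-2^{-i}}\Big)^{2/(T-i+2-2^{1-i})}.\tag{5}$$

The sample complexity will be

$$\mathsf N_T=S\Big(N^\star+K_T\frac{Av}{\bar\Delta^2}\Big),\qquad\text{where}\quad N^\star=\frac{v\,\phi(H)^2}{\Delta^2}=\frac{H^2\min\{v,H\}}{\Delta^2}.\tag{6}$$

### 3.2 Chain Construction

**Code.** Let $d=\lceil8\ln A\rceil$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/A$ of $\{0,1\}^d$. We can therefore greedily choose words $c_1,\dots,c_A$ at pairwise distance at least $d/4$. Let $Z=[d]\times\{0,1\}$ and $B_a=\{(i,c_a(i)):i\in[d]\}$. Then $|B_a|=d$, and $|B_a\setminus B_b|\ge d/4$ for $a\ne b$.

**Parameters.** For $1\le j\le T+1$, define

$$g_j=\max\{x_{j-1},1\},\qquad \tau_j=\bar\Delta\min\{x_{j-1},1\},\qquad A_j=\min\Big\{A,\Big\lfloor\frac{A\tau_j^2}{\bar\Delta^2}\Big\rfloor+1\Big\},$$

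$$q_j=\frac1{4\max\{g_j,h\}},\qquad \frac1{\lambda_j}=\frac1{H-1}+\frac1{g_j}.$$

Level $j$ will have holding time $g_j$ and $A_j$ competing actions with gaps of order $\tau_j$. Note that $g_j\tau_j=\epsilon_{j-1}$ and $g_j/3\le\lambda_j\le g_j$. Also $\tau_j\ge\Delta$, so $A_j\ge2$ by (2). For $j\le T$, put $\beta_j=64\epsilon_j/(\lambda_jH)$.

**Sinks.** All rewards are deterministic. At a *sink with reward $\rho$*, every action stays in place, action 1 earns $\rho$, and the other actions earn $\rho-2\bar\Delta$. There are three shared sinks $\oplus,\ominus,\odot$, with rewards $3/4$, $1/4$ and $1/2$.

**Chains.** A chain has states $(j,z)$ for $0\le j\le T+1$ and $z\in Z$. It is specified by *secrets* $a_j\in[A_j]$ for $1\le j\le T+1$.

State $(0,z)$ is a sink with reward $\frac12+32\bar\Delta\,\mathbf 1[z\in B_{a_1}]$. At $(j,z)$ with $j\ge1$, action $a$ earns $\frac12$ if $a\le A_j$ and $\frac12-2\bar\Delta$ otherwise. Its *neutral* transition law is:

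| Next state | Probability |
|---|---|
| $(j,z)$ | $1-1/g_j$ |
| uniform on $\{j-1\}\times B_a$ | $1/(2g_j)$ |
| $\oplus$ | $q_j$ |
| $\ominus$ | $q_j$ |
| $\odot$ | $1/(2g_j)-2q_j$ |

The pair is a *signal pair* if $1\le j\le T$, $a=a_j$ and $z\in B_{a_{j+1}}$. A signal pair moves to $\oplus$ with probability $q_j+\beta_j$ and to $\ominus$ with probability $q_j-\beta_j$, and is otherwise unchanged. Every other pair at these levels uses the neutral law, which does not depend on the secrets.

The MDP contains $m=\lfloor(S-3)/(2d(T+2))\rfloor$ chains, each with its own secrets. Leftover states are sinks with reward $1/2$.

**Lemma 2 (Properties of the Chain).** *For all secrets, this MDP belongs to $\mathfrak M(\Delta,\bar\Delta,v)$, and $a_j$ is optimal throughout level $j\ge1$ of its chain. At level $1\le j\le T$,*

$$\mathrm{KL}(\text{neutral}\,\|\,\text{signal})\le\kappa_j:=3\cdot10^5\,\frac{\tau_j^2}{K_Tv}.$$

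A learner that does not yet know $a_j$ must spread its samples over $A_j$ actions. To learn anything about $a_{j+1}$ it then needs about $A_j/\kappa_j$ samples. The schedule makes this quantity of order $K_TAv/\bar\Delta^2$ at every level. There are $T+1$ secrets and only $T$ rounds, so the price must be paid somewhere. Appendix C makes this argument precise.

**Theorem 1 (Lower Bound).** *Assume (2) and $S\ge70\,T\ln A$. If a $T$-round algorithm solves $\mathfrak M(\Delta,\bar\Delta,v)$ with $N$ samples, then*

$$N\ge\frac{10^{-10}}{T\ln A}\,\mathsf N_T .$$

## 4 Algorithm

Definition 1 bounds the sorted gaps from below without revealing which action has which gap. Put

$$\theta_1=0,\qquad \theta_j=\max\Big\{\Delta,\ \bar\Delta\sqrt{(j-1)/A}\Big\}\quad(2\le j\le A).$$

At each state, the $j$-th smallest gap is at least $\theta_j$. Moreover, $\theta_i\ge\theta_j(i-1)/(j-1)$ for $i\le j$ and $j\geq 2$. Summing over $i$ shows that every nonempty set $J$ of actions satisfies

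$$\frac1{|J|}\sum_{a\in J}\Delta_{sa}\ge\frac{\theta_{|J|}}2.\tag{7}$$

A bonus of $\theta_{|J|}/4$ for playing uniformly on $J$ therefore leaves the true optimal value unchanged. In an empirical MDP $(\hat r,\hat p)$, the same bonus separates the value of a state from the values of its lower-ranked actions. Define

$$(\widehat{\mathcal T}V)(s)=\max_{J\ne\emptyset}\Big\{\frac1{|J|}\sum_{a\in J}\big(\hat r_{sa}+\gamma\hat p_{sa}^\top V\big)+\frac{\theta_{|J|}}4\Big\}.\tag{8}$$

This operator is a $\gamma$-contraction. It can be evaluated by sorting, because the best set of size $j$ consists of the top $j$ actions. We call the resulting algorithm RESORT (REgularized SORTing).

> **Algorithm 1** RESORT
>
> **Input:** $T,\Delta,\bar\Delta,v$ and a failure probability $\delta$.
>
> Set $L=\ln\big(2000\,TSAH^2/(\Delta\delta)\big)$. Rank the actions at each state arbitrarily.
>
> **For** $k=1,\dots,T$:
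>
> 1. At each state, draw $\lceil10^6LN^\star\rceil$ samples of the action of rank 1. Draw $\lceil10^6LK_Tv/\theta_j^2\rceil$ samples of the action of rank $j$, for each $j\ge2$.
> 2. Form $(\hat r,\hat p)$ from this round's samples only.
> 3. Compute the fixed point $\widehat V$ of (8), and set $\widehat Q(e)=\hat r_e+\gamma\hat p_e^\top\widehat V$.
> 4. Rank the actions at each state by decreasing $\widehat Q$.
>
> **Return** the action of rank 1 at each state.

**Theorem 2 (Upper Bound).** *Assume (2). On every MDP in $\mathfrak M(\Delta,\bar\Delta,v)$, RESORT returns $\pi^\star$ with probability at least $1-\delta$. It uses $T$ batches and $O(TL\ln A\cdot\mathsf N_T)$ samples.*

## 5 Sample Complexity Analysis

Given a ranking, write $\theta(e)=\theta_j$ when $e$ has rank $j$. RESORT treats $\theta(e)$ as if it were the gap of $e$. The following definition measures how far this can mislead it along a trajectory.

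**Definition 4 (Valid Ranking).** A ranking is *$\epsilon$-valid* if, for all $\mu$ and $s$,

$$\sum_ew_e^{\mu,s}\theta(e)\le\epsilon+6\ell^{\mu,s}.$$

Every ranking is $\epsilon_0$-valid, because $\theta(e)\le\bar\Delta$. Let $n_e$ be the number of samples of $e$ in the current round, and put $CI_e=3\bar\sigma_e\sqrt{L/n_e}$.

The next lemma builds on the observation of [ZKB19] that confidence widths proportional to the gaps sum to a policy's loss. Applying Lemma 1 to that sum produces recursion (4).

**Lemma 3 (Rank-Confidence Lemma).** *If round $k$ starts with an $\epsilon_{k-1}$-valid ranking, then for all $\mu$ and $s$,*

$$\sum_ew_eCI_e\le\frac{\epsilon_k}{100}+\frac\ell2 .$$

*Proof.* A pair of rank 1 has $CI_e\le0.003\,\Delta\bar\sigma_e/(\sqrt v\,\phi(H))$. By Lemma 1 with $y_e=1$, these pairs contribute at most $0.005\Delta$.

Every other pair has $CI_e\le0.003\,\theta(e)\bar\sigma_e/\sqrt{K_Tv}$. By Lemma 1 with $y_e=\theta(e)/\bar\Delta$, and by validity, these pairs contribute at most

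$$\frac{0.005\,\bar\Delta}{\sqrt{K_T}}\,\phi\Big(x_{k-1}+\frac{6\ell}{\bar\Delta}\Big)\le0.005(\epsilon_k+6\ell).$$

The last step uses (4), $K_T\ge1$, and the Lipschitz property of $\phi$. Add the two contributions and use $\Delta\le\epsilon_k$. ∎

The bonus in (8) turns this accuracy into a better ranking. The good event below is defined in Appendix A, and the lemma is proved in Appendix B.

**Lemma 4 (Progress in One Round).** *On the good event, if round $k$ starts with an $\epsilon_{k-1}$-valid ranking, then it ends with an $(\epsilon_k/6)$-valid ranking.*

## 6 Significance of the Bounds

At $T=\lceil\log_2(H\bar\Delta/\Delta)\rceil$, the term $i=0$ in (5) gives $K_T\le4$. For every $T$ up to this value, under (2) and $S\ge70T\ln A$, the two theorems show that the minimax sample complexity is $\tilde\Theta(\mathsf N_T)$. In this range, sequential sampling within states saves at most logarithmic factors over plain batches.

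To compare with BESPOKE, note that $\sum_{a\ne\pi^\star(s)}H/\Delta_{sa}\le AH/\bar\Delta\le Av/\bar\Delta^2$, by Cauchy–Schwarz and (2). On our class, (1) is therefore at most

$$\tilde O\big(SN^\star+SAv/\bar\Delta^2+S^2AH^2\big).\tag{9}$$

Limiting the number of rounds multiplies the middle term by $K_T$. The last term does not appear in Theorem 2.

For $\bar\Delta=\Delta$, the table gives the coefficient of $SA/\Delta^2$ in $\mathsf N_T$.

| Variance bound | $T=1$ | $T=2$ | $T=3$ | General $T$ |
|---|---|---|---|---|
| $v=1$ | $H^2$ | $H$ | $H^{2/3}$ | $H^{2/T}$ |
| $v=H$ | $H^3$ | $H^2$ | $H^{5/3}$ | $H^{1+2/T}$ |
| $v=H^2$ | $H^3$ | $H^{7/3}$ | $H^{15/7}$ | $H^{2+1/(2^T-1)}$ |

**BESPOKE's Number of Rounds Is Nearly Optimal** If $v\le H$, then $h\ge H$ and (4) is linear throughout, so

$$K_T=(H\bar\Delta/\Delta)^{2/T}.$$

**Corollary 1.** *Let $H$ be a large integer, $S=H$, $A=H^2$ and $\Delta=1/(2000H)$. Suppose that on every MDP in $\mathfrak M(\Delta,\Delta,H)$, with probability at least $9/10$, a $T$-round algorithm returns $\pi^\star$ within the sample bound (1), for some fixed polylogarithmic factor. Then $T=\Omega(\log H/\log\log H)$.*

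*Proof.* By (9), the algorithm solves the class with $H^6(\ln H)^{O(1)}$ samples. We may assume $T\le\ln H$. Theorem 1 then applies and requires $\Omega(H^{6+2/T}/\ln^2H)$ samples. Hence $H^{2/T}\le(\ln H)^{O(1)}$. ∎

On these instances BESPOKE uses $2\log_2H+O(1)$ rounds [ZKB19, Proposition 4]. Its round count can thus be improved by at most a factor of order $\log\log H$, even by an algorithm that is told the class.

**The Variance-Free Bound Needs Exponentially Fewer Rounds** Section 6 of [ZKB19] highlights the case of maximal variance and equal gaps, where the leading terms of (1) become $S(H^3+AH^2)/\Delta^2$. Take $v=H^2$ and $\bar\Delta=\Delta$. Then $h=1\le x_k$ for all $k\le T$, so (4) always uses the square-root branch.

**Corollary 2.** *Let $\Delta\le1/2000$, $T\le\lceil\log_2H\rceil$ and $S\ge70T\ln A$. Over all MDPs with a unique optimal policy and minimum gap at least $\Delta$, the $T$-round minimax sample complexity is*

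$$\tilde\Theta\Big(\frac{SH^3+SA\,H^{2+1/(2^T-1)}}{\Delta^2}\Big).$$

Thus $\lceil\log_2(1+\log_2H)\rceil$ rounds suffice for $\tilde O(S(H^3+AH^2)/\Delta^2)$ samples. Conversely, take $S=A=H$ and $\Delta=1/(2000H)$. That sample bound forces $H^{1/(2^T-1)}\le(\ln H)^{O(1)}$, so $T\ge(1-o(1))\log_2\log_2H$. For these parameters, the number of rounds is determined including its leading constant.

## 7 Related Literature and Conclusion

**Related Literature** The closest results concern the two ends of the tradeoff. One-round guarantees appear in [GMK13; AKY20], and [CY21] gives the $\tilde O(SAH^3/\Delta^2)$ bound for exact recovery. At the adaptive end are BESPOKE [ZKB19] and the fully sequential method of [AP21], whose sample guarantee is asymptotic in the confidence level. We know of no earlier lower bound that ties the horizon dependence of tabular policy identification with a generative model to the number of rounds.

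Limited adaptivity in best-arm identification is studied in [AAAK17; TZZ19; TD25]. There, rounds either remove logarithmic factors or cope with unknown or unequal gaps. Our factor $(\bar\Delta/\Delta)^{2/T}$ resembles the tradeoffs in [TZZ19]. Exponents involving $2^{-T}$ are familiar from batched regret minimization [Gao+19], where they apply to the total number of pulls.

In online reinforcement learning, batch lower bounds can arise from the need to reach deep states [Zha+22], an obstacle that a generative model removes. With linear function approximation, [JPR24] proves a doubly logarithmic lower bound in the dimension. That result uses exact feedback, under which tabular problems need only one round.

Several ingredients are borrowed:

- Amplifying a small transition bias by a self-loop comes from [GMK13; LH14].
- The chain is a statistical version of pointer chasing [NW93; CGV24].
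- Sampling inversely to rank appears in [ABM10; Abb+18].
- Operator (8) is a regularized Bellman operator in the spirit of [GSP19].
- The decoupling in Lemma 5 is the absorbing-state argument of [AKY20].

**Conclusion** Removing the horizon from the cost of suboptimal actions requires repeated exchange of information between states. Under the stated assumptions, recursion (4) gives the price of limiting these exchanges, up to logarithmic factors.

We have not optimized those factors or treated gap parameters outside (2). RESORT also needs the class parameters and is optimal over the class, whereas BESPOKE adapts to each instance's gaps and variances.

## A Concentration Inequalities

Let $\bar X$ be the mean of $n$ independent copies of $X$. Each of the following holds with probability at least $1-2e^{-L}$.

- **Bernstein.** If $X\in[0,b]$, then $|\bar X-\mathbb EX|\le\sqrt{2L\operatorname{Var}X/n}+bL/n$.
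- **Hoeffding.** If $|X|\le b$, then $|\bar X-\mathbb EX|\le b\sqrt{2L/n}$.

In a given round of RESORT, write $D=\widehat V-V^\star$ and $\xi_e=\hat r_e-r_e+\gamma(\hat p_e-p_e)^\top V^\star$.

**Lemma 5 (Good Event).** *With probability at least $1-\delta$, in every round and for every pair $e$,*

$$|\xi_e|\le CI_e,\qquad |(\hat p_e-p_e)^\top D|\le\frac{\|D\|+\Delta}{100H}.$$

*Proof.* Condition on the earlier rounds, which fixes the counts $n_e$. By (2), both $N^\star$ and $v/\bar\Delta^2$ are at least $H^2$. Hence $n_e\ge10^6LH^2$.

The variable $R_e+\gamma V^\star(s')$ lies in $[0,H]$ and has variance at most $2\sigma_e^2$. Bernstein's inequality gives

$$|\xi_e|\le2\sigma_e\sqrt{L/n_e}+HL/n_e\le(2\sigma_e+1)\sqrt{L/n_e}\le CI_e .$$

For the second claim, let $\eta=\Delta/(400H)$, and let $\mathcal U$ be the set of multiples of $\eta$ in $[0,2H]$. For a state $s$ and $u\in\mathcal U$, replace coordinate $s$ of operator (8) by the constant $u$. Call the resulting fixed point $\widehat V^{s,u}$.

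This vector is independent of the current samples at $s$. For each pair $e$ at $s$, Hoeffding's inequality therefore gives

$$|(\hat p_e-p_e)^\top(\widehat V^{s,u}-V^\star)|\le\frac{\|\widehat V^{s,u}-V^\star\|}{500H}.$$

Since $|\mathcal U|\le800H^2/\Delta+1$, the probability that any of these inequalities fails is at most $2TSA(|\mathcal U|+1)e^{-L}\le\delta$.

Suppose none fails. As $0\le\widehat V\le2H$, some $u\in\mathcal U$ is within $\eta$ of $\widehat V(s)$. Contraction at the other coordinates gives

$$\|\widehat V^{s,u}-\widehat V\|\le\max\{\eta,\ \gamma\|\widehat V^{s,u}-\widehat V\|\},$$

so this norm is at most $\eta$. Therefore

$$|(\hat p_e-p_e)^\top D|\le\frac{\|D\|+\eta}{500H}+2\eta\le\frac{\|D\|+\Delta}{100H}.\qquad∎$$

## B Helper Lemmas

### B.1 Accumulated Noise (Lemma 1)

Write $V=V^\star$. Since $0\le\gamma p_e^\top V\le V(s_e)\le H$,

$$\gamma^2\operatorname{Var}_{p_e}V\le\big[\gamma p_e^\top V^2-V(s_e)^2\big]+2H\big[V(s_e)-\gamma p_e^\top V\big].$$

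By (3), the $w$-weighted sum of the right side is $2HV(s)-V(s)^2\le H^2$. Reward variances are at most $1/4$, so

$$\sum_ew_e\bar\sigma_e^2\le H^2+5H/4\le2H^2.$$

Put $Y=\sum_ew_ey_e$. The sum in the lemma is at most $\sqrt v\,Y$, because $\bar\sigma_e\le\sqrt v$. By Cauchy–Schwarz and $y_e^2\le y_e$, it is also at most $\sqrt{2H^2Y}=\sqrt{2v}\sqrt{hY}$. ∎

### B.2 Properties of the Chain (Lemma 2)

**Transition probabilities.** We have $\phi(x)=x\sqrt{h/\max\{x,h\}}$. Since $h\ge1$, we also have $\max\{x_{j-1},h\}=1/(4q_j)$. Thus (4) gives $\epsilon_j=2g_j\tau_j\sqrt{q_jh/K_T}$. With $\lambda_j\ge g_j/3$, this yields

$$\beta_j\le384\,\tau_j\sqrt{\frac{q_j}{K_Tv}}.\tag{10}$$

Because $q_j\ge1/(4H^2)$, it follows that $\beta_j/q_j\le768H\bar\Delta/\sqrt v<1/2$. The signal law is therefore a probability distribution with the same support as the neutral law. The divergence is

$$-q_j\ln(1-\beta_j^2/q_j^2)\le2\beta_j^2/q_j\le\kappa_j,$$

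where the last step uses (10).

**Values.** Let $\pi$ play action 1 at every sink and $a_j$ at level $j\ge1$. Put $u=V^\pi-H/2$. Then $u(\oplus)=H/4$, $u(\ominus)=-H/4$ and $u(\odot)=0$. We claim that

$$u(j,z)=o_j+32\epsilon_j\mathbf 1[z\in B_{a_{j+1}}],\qquad 0\le o_j\le32\epsilon_0,\tag{11}$$

where the indicator term is absent at level $T+1$.

At level 0 this holds with $o_0=0$. For $j\ge1$, solving the Bellman equation for the self-loop gives

$$u(j,z)=\lambda_j\Big(\frac{o_{j-1}+32\epsilon_{j-1}}{2g_j}+\frac{\beta_jH}2\mathbf 1[z\in B_{a_{j+1}}]\Big).$$

The coefficient of the indicator is $32\epsilon_j$, by the definition of $\beta_j$. The constant term is at most $32\epsilon_0$, because $\lambda_j\le g_j$. This proves (11).

**Gaps.** Replace $a_j$ by another action $a$ for one step at $(j,z)$. At least a quarter of $B_a$ lies outside $B_{a_j}$, and action $a$ carries no signal. By (11) and $\gamma\ge1/2$, the loss is at least

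$$\frac\gamma{2g_j}\cdot\frac{32\epsilon_{j-1}}4\ge2\tau_j\ge\Delta .$$

If $a>A_j$, there is a further loss of $2\bar\Delta$. At a sink, every deviation loses $2\bar\Delta$. Hence $\pi$ is the unique optimal policy.

At level $j\ge1$, the inverse squared gaps sum to at most

$$\frac{A_j-1}{4\tau_j^2}+\frac A{4\bar\Delta^2}\le\frac A{\bar\Delta^2}.$$

The same bound holds at sinks.

**Variances.** Sinks have variance zero. For any other pair, (11) and (2) give

$$\sigma_e^2\le p_e^\top u^2\le2q_j\frac{H^2}{16}+(64H\bar\Delta)^2\le\frac v{32}+(0.032)^2v\le v.\qquad∎$$

### B.3 Progress in One Round (Lemma 4)

Let $\zeta_e=\xi_e+\gamma(\hat p_e-p_e)^\top D$ and $E=(2\epsilon_k+\|D\|)/100$. Lemmas 3 and 5 give, for all $\mu$ and $s$,

$$\sum_ew_e|\zeta_e|\le E+\ell/2.\tag{12}$$

The good event consists of bounds on individual pairs, so (12) also holds for policies that depend on the data.

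Define $\widehat\Delta_e=\widehat V(s_e)-\widehat Q(e)$. Since $\widehat Q(e)=Q^\star(e)+\gamma p_e^\top D+\zeta_e$, we have

$$\widehat\Delta_e=D(s_e)-\gamma p_e^\top D+\Delta_e-\zeta_e.$$

Summing with (3) yields

$$\sum_ew_e\widehat\Delta_e=D(s)+\ell-\sum_ew_e\zeta_e.\tag{13}$$

Let $\theta'(e)$ refer to the new ranking. If $e$ has new rank $j$, choosing the top $j$ actions in (8) shows that

$$\widehat\Delta_e\ge\theta'(e)/4\ge0.\tag{14}$$

We now apply (12) and (13) three times.

**The optimal policy.** For $\mu=\pi^\star$ we have $\ell=0$, and the left side of (13) is nonnegative. Hence $D(s)\ge-E$.

**The maximizing policy.** Let $\mu$ play uniformly on a maximizing set $J$ of (8) at each state. The average of $\widehat\Delta_e$ over $J$ equals $\theta_{|J|}/4$. By (7), this is at most half the average true gap over $J$. The left side of (13) is therefore at most $\ell/2$, and (12) gives $D(s)\le E$.

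These two steps show that $\|D\|\le E$. The definition of $E$ then gives $E\le2\epsilon_k/99$.

**An arbitrary policy.** For any $\mu$ and $s$, equations (12)–(14) imply

$$\sum_ew_e\theta'(e)\le4\big(2E+\tfrac32\ell\big)\le\frac{\epsilon_k}6+6\ell.\qquad∎$$

## C Main Results

### C.1 Lower Bound (Theorem 1)

A chain has $2d(T+2)\le57T\ln A$ states. The assumption on $S$ therefore gives $m\ge S/(125T\ln A)$. Draw all secrets independently, with $a_j$ uniform on $[A_j]$. Let $\mathbb P$ be the resulting law of the experiment.

**Selecting a chain.** Let $G$ be the event that the algorithm is correct and uses at most $N$ samples. By Lemma 2, $\mathbb P(G)\ge0.9$. Let $N_c$ count the samples in chain $c$. Some chain satisfies $\mathbb E[N_c\mathbf 1_G]\le N/m$. Fix this chain and set $M=\lfloor10N/m\rfloor$.

Fix a state at level $T+1$ of this chain. Let $\mathcal E$ be the event that $N_c\le M$ and the output policy plays $a_{T+1}$ at that state. Markov's inequality gives $\mathbb P(\mathcal E)\ge0.8$.

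**Ordering the samples.** Let $\omega$ consist of the algorithm's seed, the secrets of the other chains, and an infinite sequence of outcomes for each pair outside the chosen chain. Then $\omega$ is independent of the chosen chain's secrets.

List that chain's samples by round. Within a round, list them by *decreasing* level. Within a level, list them state by state, keeping each procedure's own order.

By Definition 2, $\omega$ and the preceding entries determine the round, state and action of the next entry. If there is no next entry, they determine the output. Consequently $\mathcal E$ is determined by $\omega$, the secrets and the first $M$ entries. From now on, all laws are restricted to these variables, with shorter lists padded by a dummy symbol.

**A comparison experiment.** Define $\mathbb Q$ in the same way as $\mathbb P$, except that in round $k$ every pair of the chosen chain at a level $j\ge k$ uses the neutral law. Neutral and signal laws have the same support, so the list is well defined under $\mathbb Q$.

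Level 0 depends only on $a_1$, and level $j\ge1$ depends on at most $a_j$ and $a_{j+1}$. Under $\mathbb Q$, the sampling laws in round $k$ therefore involve only $a_1,\dots,a_k$. In particular, $\omega$ and the list are jointly independent of $a_{T+1}$. Hence

$$\mathbb Q(\mathcal E)\le1/A_{T+1}\le1/2.$$

Pinsker's inequality now gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge2(0.3)^2=0.18.\tag{15}$$

**Bounding the divergence.** Given $\omega$, the secrets and the preceding entries, the two laws of the next entry differ only if it is a signal pair sampled in some round $k$ at a level $j\ge k$.

Consider a history whose next entry is in round $k$ at such a level $j$. Every preceding entry is of one of two kinds:

- It belongs to an earlier round, so its law under $\mathbb Q$ involves only $a_1,\dots,a_{k-1}$.
- It belongs to round $k$ and a level at least $j$, so it is neutral under $\mathbb Q$.

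The likelihood of this history under $\mathbb Q$ thus does not involve $a_j$. Conditionally on the history and $\omega$, the secret $a_j$ is still uniform on $[A_j]$. The next action equals $a_j$ with probability at most $1/A_j$.

The chain rule for divergence, Lemma 2 and the inequality $A_j\ge A\tau_j^2/\bar\Delta^2$ give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le M\max_{1\le j\le T}\frac{\kappa_j}{A_j}\le\frac{10N}m\cdot\frac{3\cdot10^5\,\bar\Delta^2}{K_TAv}.$$

Together with (15), this proves

$$N\ge6\cdot10^{-8}\,\frac S{125\,T\ln A}\,K_T\frac{Av}{\bar\Delta^2}.\tag{16}$$

**The term $SN^\star$.** Run the same algorithm on the instances built with the one-round schedule. These have levels $0,1,2$ and at least $S/(125\ln A)$ chains. Definition 3 gives $K_1v/\bar\Delta^2=N^\star$, so here $\kappa_1=3\cdot10^5/N^\star$.

Select a chain and define $M$ and $\mathcal E$ as before, with $a_2$ as the last secret. Let $\mathbb Q$ use the neutral law at level 1 of that chain in *all* rounds. No observation then depends on $a_2$, so (15) still holds. Each entry contributes at most $\kappa_1$ to the divergence. Hence

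$$N\ge6\cdot10^{-8}\,\frac S{125\ln A}\,N^\star.\tag{17}$$

Averaging (16) and (17) proves the theorem. ∎

### C.2 Upper Bound (Theorem 2)

Work on the event of Lemma 5. The initial ranking is $\epsilon_0$-valid. By Lemma 4 and induction, the ranking after round $k$ is $(\epsilon_k/6)$-valid, and hence also $\epsilon_k$-valid.

Apply Definition 4 after round $T$ with $\mu=\pi^\star$. Starting from $s$, the pair $(s,\pi^\star(s))$ has weight at least 1, and $\ell=0$. Therefore

$$\theta(s,\pi^\star(s))\le\epsilon_T/6<\Delta.$$

Every rank other than 1 has $\theta_j\ge\Delta$. So $\pi^\star(s)$ has rank 1 at every state, and the output is correct.

Finally, $\sum_{j=2}^A\theta_j^{-2}\le(1+\ln A)A/\bar\Delta^2$. Rounding up at most doubles each count, so the total number of samples is at most

$$2\cdot10^6\,TLS\Big(N^\star+(1+\ln A)K_T\frac{Av}{\bar\Delta^2}\Big)=O(TL\ln A\cdot\mathsf N_T).\qquad∎$$
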